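\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\corr}{\mathrm{corr}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sig}{\sigma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xh}{\widehat{\mathbf{x}}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\tb}{\mathbf{t}}
\newcommand{\ub}{\mathbf{u}}
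\newcommand{\vb}{\mathbf{v}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Learning Curves of Convex Losses\\ in Binary Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which learning curves a convex loss can have in a high-dimensional binary model with isotropic Gaussian features. Let $\sig_\ell(\delta)$ be the limiting tangent of the angle between the empirical risk minimizer and the truth, given $\delta$ observations per unknown. For a class of models that includes Logistic and Probit, we show that, up to factors $\delta^{o(1)}$, the curves $\sig_\ell^2(\delta)$ are exactly the bounded functions whose log-log slope lies in $[-1,1]$. Thus more data can hurt a fixed convex loss infinitely often, and as fast as it can help, but no faster. All these curves arise by changing the logistic loss at very negative margins only. For an arbitrary label function that is correlated with the signal, we give a necessary and sufficient condition for all convex losses to be consistent as $\delta\to\infty$. The condition can fail. Even then no convex loss is asymptotically more than $45^\circ$ away from the truth, and this angle is attained.
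\end{abstract}

\section{Introduction}

\subsection{Motivation}
When the number of observations $m$ is proportional to the number of unknowns $n$, the error of a convex estimator has a deterministic limit. Each loss function therefore has a \emph{learning curve}, which is this limit as a function of $\delta=m/n$. For binary observations, Taheri, Pedarsani and Thrampoulidis \cite{TPT} described the curve by three scalar equations. They then fixed $\delta$, bounded the error of all convex losses from below, and designed a loss to meet the bound.

This paper fixes the loss and lets $\delta$ vary. The curves plotted in \cite{TPT} improve steadily with $\delta$, and there are good reasons to expect this in general. The problem is convex, the features are isotropic, and $\delta$ may be taken far above the interpolation and separability thresholds. Moreover, by a theorem of Li and Duan \cite{LD}, a population minimizer of a convex loss points along the truth whatever the label function is. This raises the following question.
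\begin{center}
\emph{Which functions of $\delta$ are learning curves of convex losses?\\ Must they decrease, and must they tend to zero?}
\end{center}
Neither property is guaranteed. What convexity does impose is a limit on the slope of the curve and a limit on its eventual height. We determine both.

\medskip
\noindent\textbf{Notation.}~We write $\|X\|=(\E X^2)^{1/2}$ for a random variable, $\|\vb\|_2$ for the Euclidean norm, and $t_\pm=\max\{\pm t,0\}$. The standard normal density and tail function are $\phi$ and $Q$. Constants $c,C>0$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Two random variables are \emph{comonotone} if they are nondecreasing functions of a common one. Such variables have nonnegative covariance.

\subsection{Problem statement}
We observe $y_i=f(\ab_i^T\x_0)$, $1\le i\le m$, where $f$ takes values $\pm1$ and may be random, independently for each $i$. The empirical risk minimization (ERM) estimator is
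\begin{equation}\label{eq:erm}
\xh_\ell\in\arg\min_{\x\in\R^n}\ \frac1m\sum_{i=1}^m\ell(y_i\ab_i^T\x).
\end{equation}

\noindent\textbf{Model.}~Let $G,S$ be independent standard normal variables, and set
\[
Y=f(S),\qquad T=SY,\qquad W_\sig=T+\sig G,\qquad \nu=\E[T].
\]
For every $f$, the variable $T$ has a density, $\E T^2=1$, and $|W_\sig|$ has the law of $\sqrt{1+\sig^2}\,|G|$.

\begin{ass}[Gaussian features and a visible signal]\label{ass:1}
The $\ab_i$ are i.i.d.\ $\mathcal N(0,\mathbf I_n)$, $\|\x_0\|_2=1$, and $\nu>0$.
\end{ass}
\noindent This holds throughout. The case $\nu<0$ follows by changing the sign of $\x_0$. The next assumption is used only for the results of Section \ref{sec:shape}. It covers the Logistic and Probit models at every signal strength.

\begin{ass}[Regular model]\label{ass:2}
$T$ has density $e^{-V}$, where $V\in C^2(\R)$ and $1\le V''\le L<\infty$.
\end{ass}

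\noindent\textbf{Loss function.}~Let $\Lc$ be the set of strictly convex, differentiable $\ell:\R\to\R$ that are bounded below and satisfy $\ell'(0)<0$. Let $\Lc_0\subset\Lc$ consist of those that attain their infimum. As in \cite{TPT}, no growth condition is imposed. We identify losses that differ by a constant, and $\ell_k\to\ell$ means that $\ell_k'\to\ell'$ uniformly on compact sets. Put $\delta_\ell=1$ if $\ell\in\Lc_0$. Otherwise let $\delta_\ell$ be the separability threshold of \cite{CS},
\[
\delta_f^\star=\Big(\inf_{c\in\R}\E\big[(G+cT)_-^2\big]\Big)^{-1}.
\]

\noindent\textbf{Performance measure.}~Let $\corr(\x)=\x^T\x_0/\|\x\|_2$. For $\delta>\delta_\ell$, the learning curve $\sig_\ell(\delta)$ is defined by
\begin{equation}\label{eq:curve}
\corr(\xh_\ell)\longrightarrow\big(1+\sig_\ell^2(\delta)\big)^{-1/2}\qquad\text{as } n\to\infty,\ m/n\to\delta .
\end{equation}
Statements about large $\delta$ concern this function, so the limit in $n$ is always taken first.

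\subsection{Contributions and organization}
Section \ref{sec:sharp} shows that the limit \eqref{eq:curve} exists and is continuous in $(\ell,\delta)$. The main results are the following.

\medskip
\noindent$\bullet$~\textbf{A limit on the slope}:~In a regular model, $\sig_\ell^2$ lies between $1/(L\delta)$ and $(1+o(1))/\log\delta$. Inside this band its log-log slope is $2\vartheta-1+o(1)$, where $\vartheta\in[0,1]$ is an explicit average leverage. See Sections \ref{sec:band} and \ref{sec:slope}.

\medskip
\noindent$\bullet$~\textbf{All learning curves}:~Up to factors $\delta^{o(1)}$ there is no other constraint. Every bounded curve with log-log slope in $[-1,1]$ is realized, within powers of $\log\delta$, by a decreasing convex loss. See Theorem \ref{thm:class} and Section \ref{sec:design}.

\medskip
\noindent$\bullet$~\textbf{Consistency}:~For an arbitrary label function, all convex losses are consistent if and only if every amount of Gaussian noise makes both tails of $T$ heavier. See Section \ref{sec:cons}.

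\medskip
\noindent$\bullet$~\textbf{Sharp worst cases}:~In every model $\limsup_{\delta\to\infty}\sig_\ell\le1$, and in every regular model $\limsup_{\delta\to\infty}\sig_\ell^2\log\delta\le1$. Both constants are attained by fixed losses. See Sections \ref{sec:band} and \ref{sec:cons}.

\medskip
\noindent Section \ref{sec:cases} applies the results to the standard models.

\subsection{Related work}
\noindent\emph{(a) Sharp asymptotics for classification.} Our starting point is the system of equations of \cite{TPT}, which extends that of Sur and Cand\`es \cite{SC} for logistic regression. Optimal losses at fixed $\delta$ are also studied by Mai and Liao \cite{ML}. Koriyama and Bellec \cite{KB} prove that the system has a unique solution above the separability threshold, for non-coercive losses under an integrability condition. We need losses of arbitrary growth, as well as continuity in the loss, so we derive the system directly from Gordon's inequality \cite{Gor,TOH}. Part (ii) of our Lemma \ref{lem:transfer} is a version of the Wasserstein bound of Montanari and Zhou \cite{MZ} on projections of Gaussian data.

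\medskip
\noindent\emph{(b) Non-monotone learning curves.} More data can hurt near the interpolation threshold \cite{Nak}, and it can hurt ERM on specially chosen distributions \cite{LVM}; see the review \cite{VL}. Chen, Min, Belkin and Karbasi \cite{CMBK} obtain arbitrary patterns of ascents and descents in linear regression, as a function of the dimension, by designing the features. Here the distribution is standard, the loss is designed, and the construction is matched by a converse. We know of no earlier classification of learning curves over convex losses.

\medskip
\noindent\emph{(c) Consistency under an unknown link.} The theorem of \cite{LD} concerns one loss whose population risk has a minimizer. The high-dimensional bounds of Genzel \cite{Gen} involve regularity constants of the loss. Our upper bounds do not depend on the loss. Our extremal losses act like a hard constraint on the margins, and the scale $\log\delta$ is familiar from random linear programs with such constraints \cite{BOT}.

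\section{Sharp performance guarantees}\label{sec:sharp}

\subsection{Definitions}
\noindent\textbf{A system of equations.}~A \emph{solution at} $\delta>1$ is a pair $(\sig,\psi)$, with $\sig>0$ and $\psi:\R\to\R$ nondecreasing and $1$-Lipschitz, such that
\begin{equation}\label{eq:sys}
\E[T\psi(W_\sig)]=0,\qquad \E[\psi'(W_\sig)]=\frac1\delta,\qquad \E[\psi(W_\sig)^2]=\frac{\sig^2}{\delta}.
\end{equation}
Put $\eta(w)=w-\psi(w)$. The solution \emph{belongs to} $\ell\in\Lc$ if there are $\mu,\gamma>0$ with
\begin{equation}\label{eq:belongs}
\psi(w)=\gamma\,\ell'\big(\mu\,\eta(w)\big)\qquad\text{for all }w\in\R.
\end{equation}
This is the system of \cite{TPT} with $\alpha=\mu\sig$ and $\lambda=\mu\gamma$, because \eqref{eq:belongs} says that $\mu\eta(w)$ is the proximal point of $\lambda\ell$ at $\mu w$. We write $\overline\sig(\delta)$ for the supremum of $\sig$ over all solutions at $\delta$.

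\medskip
\noindent\textbf{Basic identities.}~Inside expectations we abbreviate $W_\sig,\psi(W_\sig),\eta(W_\sig)$ to $W,\psi,\eta$. The first equation in \eqref{eq:sys}, monotonicity of $\psi$ and Cauchy--Schwarz give
\begin{equation}\label{eq:mean}
-\E\psi=\frac{\Cov(T,\psi)}{\nu}\ge0,\qquad \E\psi^2\le\frac{\Var\,\psi}{\nu^2}.
\end{equation}
For a solution, Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E[G\psi]=\sig/\delta,\qquad \E[W\psi]=\sig^2/\delta,\qquad \E[\eta\psi]=0 .
\end{equation}
The middle identity may replace the first equation in \eqref{eq:sys}.

\subsection{Asymptotic prediction}
\begin{thm}[Existence of the learning curve]\label{thm:exist}
Let $n\to\infty$ with $m/n\to\delta>1$.
\begin{itemize}
\item[(a)] The following holds with probability one. Let $\xh_n\ne0$ solve \eqref{eq:erm} for a convex loss $\ell_n:\R\to\R$, which may depend on the data, and suppose that the optimal value exceeds $\inf\ell_n$. Then every limit point of $|\corr(\xh_n)|$ equals $(1+\sig^2)^{-1/2}$ for some solution $(\sig,\psi)$ at $\delta$.
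\item[(b)] If $\ell\in\Lc$ and $\delta>\delta_\ell$, then \eqref{eq:sys}--\eqref{eq:belongs} hold for exactly one $(\sig,\psi,\mu,\gamma)$, and \eqref{eq:curve} holds almost surely with $\sig_\ell(\delta)=\sig$.
\item[(c)] The map $(\ell,\delta)\mapsto\sig_\ell(\delta)$ is continuous on $\{\ell\in\Lc,\ \delta>\delta_\ell\}$.
\end{itemize}
\end{thm}
The proof is in Appendix \ref{app:exist}.

\begin{remark}[Losses chosen with hindsight]
By part (a), an upper bound on $\overline\sig(\delta)$ applies to all convex losses at once. This includes non-smooth losses, and losses picked by an adversary who knows the data and $\x_0$. The condition on the optimal value excludes fits in which every margin minimizes the loss, as happens for a constant loss.
\end{remark}

\section{On the shape of learning curves}\label{sec:shape}

Assumption \ref{ass:2} holds in this section. Let $\mathcal H$ be the set of $1$-Lipschitz functions $h:[0,\infty)\to[0,\infty)$.

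\begin{thm}[All learning curves]\label{thm:class}~
\begin{itemize}
\item[(a)] For every $\ell\in\Lc$ there is $h\in\mathcal H$ such that
\[
\sig_\ell^2(\delta)=e^{-h(\log\delta)}\,\delta^{o(1)}\qquad\text{as }\delta\to\infty .
\]
\item[(b)] For every $h\in\mathcal H$ and $B>0$ there is a decreasing $\ell\in\Lc$, equal to $\log(1+e^{-t})$ for $t\ge-B$, such that for all large $\delta$
\[
c\,(\log\delta)^{-6}\,e^{-h(\log\delta)}\ \le\ \sig_\ell^2(\delta)\ \le\ C\,(\log\delta)^{2}\,e^{-h(\log\delta)} .
\]
\end{itemize}
\end{thm}

We prove (a) in Section \ref{sec:slope} and (b) in Section \ref{sec:design}. Write
\[
s=\sig^2,\qquad D=\log\delta,
\]
and let $p_s=e^{-V_s}$ be the density of $W_\sig$. It satisfies $\partial_sp_s=\frac12p_s''=\frac12(V_s'^2-V_s'')p_s$. We use three standard estimates, proved in Appendix \ref{app:reg}. First,
\begin{equation}\label{eq:V}
\frac1{1+s}\le V_s''\le L,\qquad\text{and}\qquad |V_s'(w)|\le C(1+|w|)\ \text{ for } s\le1 .
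\end{equation}
Second, every solution satisfies
\begin{equation}\label{eq:meanreg}
\frac{1}{L\nu\delta}\le-\E\psi\le\frac1{\nu\delta}.
\end{equation}
The third concerns the left tail and is stated in Lemma \ref{lem:tail}.

\subsection{Fundamental limitations}\label{sec:band}
\begin{propo}[The band]\label{prop:band}
Every solution at $\delta$ has $\sig^2\ge1/(L\delta)$. Moreover, $\overline\sig^2(\delta)\le(1+o(1))/\log\delta$ as $\delta\to\infty$.
\end{propo}
The first bound is a weak form of the Fisher information bound of \cite{TPT}. The second is sharp by Theorem \ref{thm:cons}(d).

\begin{proof}
We have $\E\psi'=\E[V_s'\psi]$ and $\E V_s'^2=\E V_s''\le L$. By Cauchy--Schwarz, $\delta^{-2}\le Ls/\delta$.

For the upper bound, $V''\ge1$ implies that $T$ has the law of $\Theta(X_1)$, with $X_1$ standard normal and $\Theta$ $1$-Lipschitz \cite{Caf}. Let $\mathbf X,\mathbf X^\rho$ be standard Gaussian vectors in $\R^2$ with correlation $\rho$. Put $W=\Theta(X_1)+\sig X_2$, and define $W^\rho$ likewise. The Gaussian identity $\Var F(\mathbf X)=\int_0^1\E[\nabla F(\mathbf X)^T\nabla F(\mathbf X^\rho)]\,d\rho$ yields
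\[
\Var\,\psi\le(1+s)\int_0^1\E\big[\psi'(W)\psi'(W^\rho)\big]\,d\rho .
\]
Borell's inequality \cite{Bor} states that if $F$ takes values in $[0,1]$ and $\E F(\mathbf X)=Q(b)$, then $\E[F(\mathbf X)F(\mathbf X^\rho)]\le\Pro(X_1>b,X_1^\rho>b)$ for $\rho\in[0,1]$. Apply it with $Q(b)=1/\delta<1/2$. By the same identity, the integral is at most $\Var\big((G-b)_+\big)$. This is at most $2/(b^2\delta)$, because $Q(b+u)\le e^{-bu}Q(b)$ for $u\ge0$. Together with \eqref{eq:meanreg},
\[
s=\delta\,\E\psi^2\le\frac{2(1+s)}{b^2}+\frac1{\nu^2\delta}.
\]
Since $b^2\sim2\log\delta$, the claim follows.
\end{proof}

\subsection{On the slope}\label{sec:slope}
For a solution $(\sig,\psi)$, define
\[
\vartheta=\min_{c\in\R}\ \frac{\E\big[\psi'\cdot(\psi-c\,\eta)^2\big]}{\E[\psi^2]} .
\]
Taking $c=0$ shows that $0\le\vartheta\le1$.

\begin{thm}[Slope formula]\label{thm:slope}
For every $\eps>0$ there is $K$, depending only on $\eps$ and the model, with the following property. Let $\ell\in\Lc$ and $\delta\ge K$ satisfy $K/\delta\le\sig_\ell^2(\delta)\le1/(K\log\delta)$. Then $\sig_\ell$ is continuously differentiable near $\delta$, and
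\[
\left|\frac{d\log\sig_\ell^2}{d\log\delta}-(2\vartheta-1)\right|\le\eps ,
\]
where $\vartheta$ is computed from the solution that belongs to $\ell$.
\end{thm}

\begin{remark}[The role of $\vartheta$]
For a smooth loss, $\psi'=\lambda\ell''/(1+\lambda\ell'')$ is the usual expression for the leverage of an observation. Its plain average is $1/\delta$. In $\vartheta$, each observation is weighted by its squared gradient, after removing the part that a rescaling of $\xh_\ell$ can absorb. More data hurts when this weighted leverage is above one half.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:slope}]
It suffices to consider a sequence of pairs $(\ell,\delta)$ along which $\delta\to\infty$, $\delta s\to\infty$ and $Ds\to0$. Let $\av{F}=\delta\,\E[F\psi']$, which is an expectation under a probability measure. Set
\[
H=\av{\eta^2},\qquad \theta=\frac{\av{\psi^2}}{s},\qquad \beta=\frac{\av{\eta\psi}}{\sqrt{Hs}},\qquad \varrho=\sqrt{s/H}.
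\]
Then $\beta^2\le\theta\le1$ and $\vartheta=\theta-\beta^2$.

\medskip
\noindent\emph{Step 1: Moment estimates.} We claim that
\begin{equation}\label{eq:mom}
\av{W^2}+H\le CD,\qquad \delta\,\E[(1+W^2)\psi^2]\le CDs,\qquad \varrho\to0 .
\end{equation}
Choose $C_0$ so that $\E[(1+W^4)\one\{W^2>C_0D\}]\le\delta^{-2}$. The first two bounds follow by splitting at $W^2=C_0D$, using $\psi'\le1$, $|\psi(w)|\le C(1+|w|)$ and $1/\delta\le Ls$.

For the third, fix $M$ and write $\psi=\psi_0+\psi_1$ with $\psi_1'(w)=\psi'(w)\one\{|w|>M\}$. The density $p_s$ is bounded below on $[-M,M]$, so $\psi_0$ has oscillation at most $C_M/\delta$. Since $V_s''\ge1/2$, the Poincar\'e inequality \cite{BL} gives $\Var\,\psi_1\le2\E\psi_1'^2\le2\av{W^2}/(\delta M^2)$. By \eqref{eq:mean},
\[
s\le C_M/\delta+C\av{W^2}/M^2 .
\]
As $\delta s\to\infty$ and $M$ is arbitrary, $\av{W^2}/s\to\infty$. Finally $\sqrt H\ge\av{W^2}^{1/2}-\sqrt s$, so $\varrho\to0$.

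\medskip
\noindent\emph{Step 2: Differentiating the system.} For fixed $\ell$, equation \eqref{eq:belongs} determines $\psi$ from $(\mu,\gamma)$. If these are replaced by $(e^a\mu,e^k\gamma)$, the new function takes the value $e^k\psi(w)$ at the point $e^{-a}\eta(w)+e^k\psi(w)$. Make this bi-Lipschitz change of variable in the three integrals
\[
\E[W\psi],\qquad \E\psi'=\E[V_s'\psi],\qquad \E\psi^2 .
\]
The integrands become smooth in $(a,k,s)$ with Gaussian decay, so the integrals are smooth too. After an integration by parts, their derivatives in the direction $(\dot a,\dot k)$ are those given by the variation
\[
\dot\psi=\dot k\,\psi+\zeta\,\psi',\qquad \zeta=\dot a\,\eta-\dot k\,\psi .
\]
The three integrals must equal $s/\delta$, $1/\delta$ and $s/\delta$. Let dots denote derivatives in $D$, and put $z=\dot s/s$. Using the heat equation and multiplying by $\delta$, the linearized system is
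\begin{subequations}
\begin{align}
s\dot k+\av{W\zeta}+\tfrac12sz\big(1+\av{WV_s'}\big)&=s(z-1),\label{eq:l1}\\
\dot k+\av{V_s'\zeta}+\tfrac12sz\av{V_s'^2-V_s''}&=-1,\label{eq:l2}\\
2s\dot k+2\av{\psi\zeta}+\tfrac12sz\,\delta\,\E\big[\psi^2(V_s'^2-V_s'')\big]&=s(z-1).\label{eq:l3}
\end{align}
\end{subequations}

\noindent\emph{Step 3: Solving it.} Put $A=\dot a/\varrho$. Since $W=\eta+\psi$,
\[
\frac{\av{W\zeta}}{\sqrt{Hs}}=(1+\beta\varrho)A-(\beta+\theta\varrho)\dot k,\qquad \frac{\av{\psi\zeta}}{s}=\beta A-\theta\dot k .
\]
By \eqref{eq:V} and \eqref{eq:mom},
\[
|\av{V_s'\zeta}|\le C\sqrt{Ds}\,(|A|+|\dot k|),\qquad \varrho\,|\av{WV_s'}|\le C\varrho(1+H)\le C\big(\varrho+\sqrt{Ds}\big).
\]
Divide \eqref{eq:l1} by $\sqrt{Hs}$ and \eqref{eq:l3} by $s$. The result is a linear system for $(A,\dot k,z)$ whose coefficients and right-hand sides differ by $O(\varrho+\sqrt{Ds})=o(1)$ from those of
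\[
A-\beta\dot k=0,\qquad \dot k=-1,\qquad z-2\beta A-2(1-\theta)\dot k=1 .
\]
The last system has a uniformly bounded inverse, and it gives $z=2(\theta-\beta^2)-1$. Hence the Jacobian of the original system is eventually invertible. The implicit function theorem gives a smooth branch of solutions with $z=2\vartheta-1+o(1)$. By the uniqueness in Theorem \ref{thm:exist}(b), this branch is the learning curve.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}(a)]
The function $F(D)=-\log\sig_\ell^2(e^D)$ is continuous. By Proposition \ref{prop:band} it lies in $[0,D+C]$ for $D\ge D_0$, where $D_0$ is large. Let $\widetilde F(D)$ be $F(D)$ clipped to the interval $[2\log D,\,D-\log D]$, so that $\widetilde F-F=O(\log D)$. Theorem \ref{thm:slope} applies wherever $F(D)$ lies in this interval. Therefore $\widetilde F$ is locally Lipschitz, and $|\widetilde F'|\le1+\epsilon(D)$ a.e.\ for a bounded function $\epsilon\ge0$ that tends to zero. Define
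\[
h(D)=\inf_{D'\ge D_0}\big\{\widetilde F(D')+|D-D'|\big\}.
\]
Then $h\in\mathcal H$ and $h\le\widetilde F$ on $[D_0,\infty)$. Terms with $D'>2D$ exceed $D\ge\widetilde F(D)$. The other terms are at least $\widetilde F(D)-\int_{D_0}^{2D}\epsilon$. Thus $h(D)=F(D)+o(D)$.
\end{proof}

\subsection{On designing a loss for a given curve}\label{sec:design}
The idea is as follows. By \eqref{eq:belongs} and \eqref{eq:meanreg}, $\psi$ is about $\ell'/\delta$. But $\psi$ is $1$-Lipschitz, so the fit cuts off gradients much larger than $\delta$. This suggests that $\sig^2$ behaves like $\delta^{-1}\E\min\{X,\delta\}^2$, where $X$ is the size of the gradient at the population minimizer. We therefore choose the tail of $X$. The proof uses
\[
P_s(w)=\Pro(W_\sig<-w),\qquad g_s(w)=\E\big[-T\,\one\{W_\sig<-w\}\big].
\]

\begin{lem}[Left tail]\label{lem:tail}
For every $w_0>0$ there is $s_0>0$ such that the following holds for $0\le s\le s_0$. The function $g_s$ is positive on $[0,\infty)$. On $[w_0,\infty)$ we have $g_s(w)\asymp wP_s(w)$, and each $\Gamma\in\{g_s,P_s\}$ is decreasing and satisfies
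\[
\Gamma(w)\le Ce^{-cw^2},\qquad|\partial_w\log\Gamma|\le Cw,\qquad|\partial_s\log\Gamma|\le Cw^2 .
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:class}(b)]
Let $\ell_0(t)=\log(1+e^{-t})$ and $\Lambda(\mu)=\E[T\ell_0'(\mu T)]$. Then $\Lambda'>0$, $\Lambda(0)=-\nu/2$ and $\Lambda(\infty)=\E T_->0$. For $r\ge0$ and a small $\eps_0>0$, put
\[
\xi=\log(e+r),\qquad \pi(r)=\eps_0\,e^{-\xi-h(\xi)}\,\xi^{-4},
\]
and define $q(r)>0$ by $P_0(q(r))=\pi(r)$. Since $\xi+h(\xi)$ is nondecreasing, $q$ increases strictly and continuously to $\infty$. Also $q^2\le2\log(1/\pi)\le C\xi$ and $g_0(q)\le Cq\pi$. Hence
\begin{equation}\label{eq:int}
\int_0^\infty g_0(q(r))\,q(r)^2\,dr<\infty,\qquad \int_{\sqrt\delta}^\infty g_0(q(r))\,dr\le C/D .
\end{equation}
As $\eps_0\to0$, we have $q(0)\to\infty$ and $J:=\int_0^\infty g_0(q(r))\,dr\to0$. Fix $\eps_0$ so small that $\Lambda(\mu_0)=-J$ has a root $\mu_0>0$ with $\mu_0q(0)\ge B$. Define the loss by $\ell(0)=\ell_0(0)$ and
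\[
\ell'(t)=\ell_0'(t)-N(t),\qquad N(t)=\int_0^\infty\one\{t<-\mu_0q(r)\}\,dr .
\]
The function $N$ is finite, continuous and nonincreasing, and it vanishes on $[-B,\infty)$. So $\ell\in\Lc$, and $\ell$ is decreasing.

Let $(\sig,\psi,\mu,\gamma)$ belong to $\ell$ at a large $\delta$, and put $U=\mu\eta(W)$. Constants may now depend on $\ell$. By Proposition \ref{prop:band}, $s\le2/D$, and so $\|\eta-T\|\to0$. By \eqref{eq:belongs} we have $W=U/\mu+\gamma\ell'(U)$. It follows that $\{N(U)>r\}=\{W<-w(r)\}$, where
\begin{equation}\label{eq:wr}
\frac{\mu_0}{\mu}\,q(r)+\gamma r\ \le\ w(r)\ \le\ \frac{\mu_0}{\mu}\,q(r)+\gamma(r+1).
\end{equation}

\noindent\emph{Step 1: $\gamma\asymp1/\delta$.} By \eqref{eq:meanreg}, $\gamma\,\E|\ell'(U)|\asymp1/\delta$. On the one hand, $\E|\ell'(U)|\ge\frac12\Pro(\eta\le0)\ge c$. On the other hand, $\eta_-$ and $|\ell'(U)|$ are comonotone, and $\E[\eta\,\ell'(U)]=0$ by \eqref{eq:stein}. Therefore
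\[
\E[\eta_-]\,\E|\ell'(U)|\le\E\big[\eta_-|\ell'(U)|\big]=\E\big[\eta_+|\ell'(U)|\big]\le\E\eta_+ ,
\]
which gives $\E|\ell'(U)|\le C$.

\medskip
\noindent\emph{Step 2: $\mu=\mu_0+O(1/D)$.} The first equation of \eqref{eq:sys} reads
\begin{equation}\label{eq:first}
\E[T\ell_0'(\mu\eta)]+J_\delta=0,\qquad J_\delta:=\int_0^\infty g_s(w(r))\,dr\ge0 .
\end{equation}
If $\mu\to\infty$ along a sequence $\delta\to\infty$, the first term would tend to $\E T_->0$. So $\mu$ is bounded, $w(r)$ is bounded away from zero, and Lemma \ref{lem:tail} applies. Taylor expansion shows that the first term in \eqref{eq:first} is $\Lambda(\mu)+O(s+\|\psi\|)$, because the term linear in $G$ has mean zero. Thus
\[
\Lambda(\mu)-\Lambda(\mu_0)=J-J_\delta+O(1/D).
\]

Suppose that $\mu\ge\mu_0$. For $r\le\sqrt\delta$ we have $w(r)\le q(r)+C/\sqrt\delta$, and so $g_s(w(r))\ge g_0(q)(1-Cq^2/D)$. By \eqref{eq:int}, $J_\delta\ge J-C/D$.

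Suppose that $\mu\le\mu_0$. For $r\le\delta^2$ we have $w(r)\ge q(r)$ and $q^2\le CD$, and so $g_s(w(r))\le g_0(q)(1+Cq^2/D)$. For $r>\delta^2$ we have $g_s(w(r))\le Ce^{-c(r/\delta)^2}$. Hence $J_\delta\le J+C/D$.

In both cases $|\Lambda(\mu)-\Lambda(\mu_0)|\le C/D$, which proves the claim.

\medskip
\noindent\emph{Step 3: The error.} By \eqref{eq:wr}, Steps 1 and 2, and Lemma \ref{lem:tail},
\[
P_s(w(r))\ \begin{cases}\ \ge c\,\pi(r), & r\le\delta/D,\\ \ \le C\,\pi(r), & r\le\delta D,\\ \ \le Ce^{-c(r/\delta)^2}, & r>\delta D.\end{cases}
\]
Now $\delta s=(\delta\gamma)^2\,\E\ell'(U)^2$, where $N\le|\ell'|\le N+1$ and $\E N(U)^2=\int_0^\infty2rP_s(w(r))\,dr$. Therefore
\[
c\int_0^{\delta/D}r\,\pi(r)\,dr\ \le\ \delta s\ \le\ C+C\int_0^{\delta D}r\,\pi(r)\,dr .
\]
The left side is at least $c(\delta/D)^2\pi(\delta/D)\ge cD^{-6}e^{D-h(D)}$. Since $\xi-h(\xi)$ is nondecreasing and $dr=e^\xi d\xi$, the right side is at most $CD^2e^{D-h(D)}$. Divide by $\delta=e^D$.
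\end{proof}

\section{On consistency}\label{sec:cons}

We now drop Assumption \ref{ass:2}. For $\sig>0$, consider the condition
\begin{equation}\label{eq:T}
\lim_{w\to\infty}\frac{\Pro(T>w)}{\Pro(W_\sig>w)}=\lim_{w\to\infty}\frac{\Pro(T<-w)}{\Pro(W_\sig<-w)}=0 .
\end{equation}
The derivatives of the losses in $\Lc_0$ are the continuous functions with $\ell'(0)<0<\sup\ell'$ and $\ell'(t)<\ell'(t')$ for all rationals $t<t'$. They form a $G_\delta$ subset of $C(\R)$, so $\Lc_0$ is a Baire space. We say that a property holds for a \emph{generic} loss if it holds on a countable intersection of dense open subsets of $\Lc_0$. In particular, it then holds for some loss.

\begin{thm}[Consistency and its failure]\label{thm:cons}
All limits below are as $\delta\to\infty$.
\begin{itemize}
\item[(a)] In every model, $\limsup\overline\sig(\delta)\le1$.
\item[(b)] The following are equivalent: (i) $\overline\sig(\delta)\to0$; (ii) $\sig_\ell(\delta)\to0$ for every $\ell\in\Lc_0$; (iii) condition \eqref{eq:T} holds for every $\sig>0$.
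\item[(c)] There is a deterministic label function with $\nu>0$ for which a generic loss has $\limsup\sig_\ell(\delta)=1$.
\item[(d)] In every model, a generic loss has $\limsup\sig_\ell^2(\delta)\log\delta\ge1$.
\end{itemize}
\end{thm}

Parts (a) and (c) say that the worst limiting angle is exactly $45^\circ$. There is no conflict with \cite{LD}, because a generic loss grows too fast to have a finite population risk. The theorem follows from one lemma for each direction.

\subsection{An upper bound}
\begin{lem}\label{lem:upper}
If \eqref{eq:T} holds for $\sig=\sig_0$, then $\limsup_{\delta\to\infty}\overline\sig(\delta)\le\sig_0$.
\end{lem}
\begin{proof}
Fix $\sig_1>\sig_0$, and let $W=W_{\sig_1}$ have density $p$. For $M>0$, the bound $Q(u)\le\phi(u)/u$ gives
\[
\Pro(W>w)\le\Pro(T>w-M)+\frac{\sig_1^2}{M}\,p(w).
\]
We have $Q((u-M)/\sig_0)\le C_MQ(u/\sig_1)$ for all real $u$. Hence $\Pro(W_{\sig_0}>w-M)\le C_M\Pro(W>w)$, and \eqref{eq:T} shows that $\Pro(T>w-M)=o(\Pro(W>w))$. As $M$ is arbitrary, $\Pro(W>w)=o(p(w))$. The left tail is treated in the same way. Given $\eps>0$, choose $b$ such that $\Pro(\pm W>w)\le\eps\,p(\pm w)$ for $w\ge b$.

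Suppose that $(\sig,\psi)$ is a solution at $\delta$ with $\sig\ge\sig_1$. Put $\psi_1(w)=\E\,\psi\big(w+\sqrt{\sig^2-\sig_1^2}\,G\big)$. Then $0\le\psi_1'\le1$, $\E[T\psi_1(W)]=0$ and $\E\psi_1'(W)=1/\delta$. The Gaussian Poincar\'e inequality and $\psi'^2\le\psi'$ give
\[
\E\psi_1(W)^2\ge\E\psi(W_\sig)^2-(\sig^2-\sig_1^2)/\delta=\sig_1^2/\delta .
\]
Write $\psi_1=\psi_0+\chi$, where $\chi$ vanishes on $[-b,b]$ and $\chi'=\psi_1'$ elsewhere. The oscillation of $\psi_0$ is at most $C_b/\delta$. Moreover,
\[
\E\chi^2=\sum_\pm\int_b^\infty2|\chi(\pm w)|\,\chi'(\pm w)\,\Pro(\pm W>w)\,dw\le2\eps\,\E\big[|\chi|\chi'\big]\le2\eps\|\chi\|/\sqrt\delta ,
\]
so $\E\chi^2\le4\eps^2/\delta$. By \eqref{eq:mean}, $\nu^2\sig_1^2\le\delta\,\Var\,\psi_1\le8\eps^2+2C_b^2/\delta$. This is false for small $\eps$ and large $\delta$.
\end{proof}

\subsection{Placing a wall far from the origin}
For $b>0$, a \emph{wall at $b$} is one of the functions $(w-b)_+$ and $-(w+b)_-$, or their sum.

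\begin{lem}\label{lem:wall}
Let $b_k\to\infty$, let $\sig_k>0$ be bounded, and let $\chi_k$ be a wall at $b_k$. With $W=W_{\sig_k}$, suppose that
\[
\E[T\chi_k(W)]>0\qquad\text{and}\qquad\limsup_{k\to\infty}\frac{\sig_k^2\,\E\chi_k'(W)}{\E\chi_k(W)^2}<1 .
\]
Then every nonempty open subset of $\Lc_0$ contains, for all large $k$, a loss $\ell_k$ such that $\sig_{\ell_k}(\delta_k)=\sig_k$ for some $\delta_k\ge c\exp\big(b_k^2/(2+2\sig_k^2)\big)$.
\end{lem}
\begin{proof}
The open set contains a loss $\ell_0$ with Lipschitz derivative and $\ell_0''(t)\le Ct^2$ a.e., since such losses are dense. Drop the index $k$ where convenient. Put $M_0=\E\chi'$, $M_2=\E\chi^2$, $\mu=b^{-1/2}$, and
\[
\psi_*(w)=\gamma_*\,\ell_0'(\mu w)+\chi(w),\qquad \gamma_*=\frac{\E[T\chi]}{-\E[T\ell_0'(\mu W)]}.
\]
Then $\E[T\psi_*]=0$. The denominator tends to $\nu|\ell_0'(0)|$, and
\[
0<\E[T\chi]\le\E[W\chi]=b\,\E|\chi|+M_2\le b\sqrt{M_0M_2}+M_2 .
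\]
Hence $0<\gamma_*\le Cb(M_0+M_2)$, which tends to zero. So $\psi_*$ is strictly increasing with Lipschitz constant $1+o(1)$. Its two summands are comonotone, and therefore
\[
\E\psi_*^2\ge\Var\,\chi\ge(1-M_0)M_2,\qquad \E\psi_*'\le M_0+C\gamma_*\mu^3=M_0+o(M_0+M_2).
\]
It follows that $\tau:=\sig^2\E\psi_*'/\E\psi_*^2$ satisfies $\limsup\tau<1$.

For large $k$, the function $\psi=\tau\psi_*$ has Lipschitz constant less than one, and $(\sig,\psi)$ is a solution at $\delta_k=1/\E\psi'$. Here $1/\delta_k\le2(M_0+M_2)\le C\exp(-b^2/(2+2\sig^2))$. The map $\eta$ is an increasing homeomorphism of $\R$. Thus \eqref{eq:belongs}, with $\gamma=\tau\gamma_*$, defines a continuous, strictly increasing function $\ell_k'$. For $|t|\le\sqrt b$ it satisfies
\[
\ell_k'\big(t-\mu\gamma\,\ell_0'(t)\big)=\ell_0'(t).
\]
So $\ell_k\to\ell_0$, and $\ell_k$ eventually lies in the open set. Theorem \ref{thm:exist}(b) gives $\sig_{\ell_k}(\delta_k)=\sig_k$.
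\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
For any function $\omega$, the sets
\[
O_j(\omega)=\{\ell\in\Lc_0:\ \sig_\ell(\delta)>\omega(\delta)\text{ for some }\delta>j\},\qquad j\ge1,
\]
are open by Theorem \ref{thm:exist}(c). If they are dense, a generic loss satisfies $\sig_\ell(\delta)>\omega(\delta)$ for arbitrarily large $\delta$. We obtain density from Lemma \ref{lem:wall}. For a right wall, $\E[T\chi]\ge\nu\,\E\chi>0$ holds automatically.

\medskip
\noindent(a) We have $\Pro(\pm T>w)\le2Q(w)$ and $\Pro(\pm W_\sig>w)\ge\Pro(|T|\le1)\,Q((w+1)/\sig)$. So \eqref{eq:T} holds for all $\sig>1$, and Lemma \ref{lem:upper} applies.

\medskip
\noindent(b) Lemma \ref{lem:upper} gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is immediate. Suppose that (iii) fails in the right tail, so that $\Pro(T>w_k)\ge c\,\Pro(W_{\sig_0}>w_k)$ for some $\sig_0>0$ and $w_k\to\infty$. Take the right wall at $w_k-1$ and a fixed $\sig\le\sig_0/2$. We have $Q((u-1)/\sig)\le CQ(u/\sig_0)$ for all real $u$, with $C$ independent of $\sig$. Hence
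\[
\E\chi_k'(W_\sig)\le C\,\Pro(W_{\sig_0}>w_k),\qquad \E\chi_k(W_\sig)^2\ge\tfrac12\Pro(T>w_k).
\]
For small enough $\sig$, Lemma \ref{lem:wall} shows that the sets $O_j(\sig/2)$ are dense. So (ii) fails.

If (iii) fails in the left tail, use left walls. In that case $T$ is unbounded below, so $\E[T\mid W_\sig=w]\to-\infty$ as $w\to-\infty$. This gives $\E[T\chi_k]>0$ for large $k$, and the rest of the argument is unchanged.

\medskip
\noindent(c) Let $a_0=0$ and $a_j=(j+1)!$ for $j\ge1$. Define
\[
f(t)=(-1)^j\,\mathrm{sign}(t)\qquad\text{for }a_j\le|t|<a_{j+1}.
\]
Then $\nu\ge\sqrt{2/\pi}-4\phi(2)>0$. For even $j\ge2$, the variable $T$ has no mass in $(a_{j-1},a_j)$, and $Q(a_j)\le\Pro(T\ge a_j)\le2Q(a_j)$. Fix $0<\sig<\rho<1$, and take the right wall at $\rho a_j$. For large even $j$,
\[
\E\chi'\le Q\Big(\frac{\rho a_j-a_{j-1}}{\sig}\Big)+2Q(a_j)\le3Q(a_j),\qquad \E\chi^2\ge\tfrac12(1-\rho)^2a_j^2\,Q(a_j).
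\]
Lemma \ref{lem:wall} applies for every $\sig<1$. Taking a sequence of values $\sig\uparrow1$ shows that a generic loss has $\limsup\sig_\ell\ge1$. Part (a) gives equality.

\medskip
\noindent(d) Take the two-sided wall at $b\to\infty$, and $\sig^2=2(1-\eps)/b^2$ with $0<\eps<1/2$. Since $\chi$ is odd, $\E[T\chi(W)]=\E[S\chi(S+\sig G)]=\E\chi'>0$. Since $|W|$ is half-normal, $\E\chi^2/\E\chi'\sim2/b^2$. Lemma \ref{lem:wall} applies and gives $\sig_k^2\log\delta_k\ge1-\eps-o(1)$. Use $\omega^2(\delta)=(1-2\eps)/\log\delta$, and let $\eps\to0$ along a sequence.
\end{proof}

\section{Special cases}\label{sec:cases}

\subsection{Logistic and Probit models}
Let $\Pro(f(t)=1)$ be $(1+e^{-rt})^{-1}$ or $1-Q(rt)$, where $r>0$ is the signal strength. Then $T$ has density $2\phi(t)\Pro(f(t)=1)$, and Assumption \ref{ass:2} holds with $L=1+r^2/4$ or $L=1+r^2$, respectively.

\begin{cor}[More data can hurt]\label{cor:hurt}
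The following hold in the Logistic and Probit models.
\begin{itemize}
\item[(a)] For every $\kappa\in[0,1]$, some decreasing $\ell\in\Lc$ has $\sig_\ell^2(\delta)=\delta^{-\kappa+o(1)}$.
\item[(b)] There are a decreasing $\ell\in\Lc$ and a sequence $\delta_j\to\infty$ such that
\[
\sig_\ell^2(\delta_j)=\delta_j^{-1+o(1)}\qquad\text{and}\qquad\sig_\ell^2(\delta_j^2)\ge c\,(\log\delta_j)^{-6}.
\]
\item[(c)] For every integer $K$, some decreasing Lipschitz loss in $\Lc$ has a learning curve that grows by a factor larger than $K$ across each of $K$ disjoint intervals.
\end{itemize}
\end{cor}
\begin{proof}
For (a), apply Theorem \ref{thm:class}(b) with $h(D)=\kappa D$. For (b), let $h$ be the distance to the set $\{j!:j\ge1\}$, and take $\log\delta_j=j!/2$. For (c), take the loss in (b) and change it on $(-\infty,-M]$ so that its derivative is bounded and still strictly increasing. By Theorem \ref{thm:exist}(c), the new curve converges pointwise to the old one as $M\to\infty$.
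\end{proof}

\subsection{Monotone label functions}
\begin{cor}[Uniform consistency]
If $\Pro(f(t)=1)$ is nondecreasing and nonconstant, then $\overline\sig(\delta)\to0$. This covers the Signed and Noisy-signed models of \cite{TPT} with error probability below $1/2$.
\end{cor}
\begin{proof}
Here $\nu>0$, and $T$ has density $\phi(t)\iota(t)$ with $\iota(t)=\Pro(f(t)=1)+\Pro(f(-t)=-1)$. The function $\iota$ is nondecreasing, and $1\le\iota\le2$ on $[0,\infty)$. Hence, for $w\ge1$,
\[
\Pro(\pm T>w)\le2e^{1/2-w}\,\Pro(\pm T>w-1).
\]
Since $\Pro(\pm W_\sig>w)\ge Q(1/\sig)\,\Pro(\pm T>w-1)$, condition \eqref{eq:T} holds for all $\sig>0$.
\end{proof}

\section{Conclusion}
In regular binary models, the learning curves of convex losses are, up to factors $\delta^{o(1)}$, the bounded curves with log-log slope between $-1$ and $1$. In general models, a tail condition decides whether all convex losses are consistent, and the worst limiting angle is $45^\circ$. Our constructions with infinitely many ascents use rapidly growing losses, while Lipschitz losses suffice for any finite number. The results concern large $\delta$, and they do not decide whether the curve of a given familiar loss is monotone on its whole range. The classification also leaves out the Signed and Noisy-signed models, in which the density of $T$ has a jump.

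\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:exist}}\label{app:exist}

\subsection{Technical tool: Gordon's inequality}
Let $\mathbf G\in\R^{p\times q}$, $\g\in\R^p$ and $\h\in\R^q$ have independent standard normal entries. For every compact $\mathcal S\subset\R^q\times\R^p$,
\begin{equation}\label{eq:gordon}
\Pro\big(\exists(\vb,\eb)\in\mathcal S:\ \mathbf G\vb=\eb\big)\le2\,\Pro\Big(\exists(\vb,\eb)\in\mathcal S:\ \big\|\,\|\vb\|_2\,\g-\eb\big\|_2+\h^T\vb\le0\Big).
\end{equation}
This is the Gaussian min-max inequality \cite{Gor,TOH} applied to $\min_{(\vb,\eb)\in\mathcal S}\max_{\|\ub\|_2=1}\ub^T(\mathbf G\vb-\eb)$. It requires no convexity.

\subsection{Comparison with a single Gaussian vector}
By rotation invariance, take $\x_0$ to be the first basis vector. The matrix with rows $y_i\ab_i^T$ is then $\Z=[\tb,\widetilde\Z]$. Here $\tb$ has i.i.d.\ entries distributed as $T$, and $\widetilde\Z$ is an independent standard Gaussian matrix. Let $\g\sim\mathcal N(0,\mathbf I_m)$ be independent of $\Z$. On $\R^m$, write $\ub\cdot\vb=\ub^T\vb/m$ and $|\vb|^2=\vb\cdot\vb$.

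\begin{lem}\label{lem:transfer}
Fix $\eps\in(0,1)$. For large $m$, with probability at least $1-e^{-c(\eps)m}$, the following hold with an absolute constant $C$.
\begin{itemize}
\item[(i)] Every $\rb$ with $|\rb|=1$ and $\Z^T\rb=0$ has a rearrangement $\rb'$ such that $|\rb'\cdot\tb|\le C\eps$ and $\rb'\cdot\g\ge\delta^{-1/2}-C\eps$.
\item[(ii)] For every unit vector $\x=(\mu,\widetilde\x)$, with $\alpha=\|\widetilde\x\|_2$, the vector $\Z\x$ has a rearrangement $\ub'$ such that $|\ub'-\mu\tb-\alpha\g|\le\alpha\delta^{-1/2}+C\eps$.
\end{itemize}
\end{lem}
\begin{proof}
Outside an event of exponentially small probability, $|\tb|,|\g|\le2$ and $|\Z\x|\le3\|\x\|_2$ for all $\x$. Call the multiset $\{\lfloor v_i/\eps\rfloor\}$ the \emph{type} of $\vb$. Two vectors of the same type agree within $\eps$ in each entry after a rearrangement. If $|\vb|\le3$, the squares of these integers sum to $O(m)$, so only $O(m^{1/3})$ of them are distinct. Such vectors therefore have $\exp(O(m^{1/3}\log m))$ types. It suffices to treat one type with exponentially small failure probability. We condition on $\tb$.

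(i) Let $E$ be the closure of the set of vectors of the given type with $|\rb|=1$ and $\rb\cdot\tb=0$, and assume it is nonempty. The variable $X=\max_{\rb\in E}\rb\cdot\g$ is an $m^{-1/2}$-Lipschitz function of $\g$, so it concentrates exponentially around $\E X$. By \eqref{eq:gordon} for $\widetilde\Z^T$, the probability that $E$ meets $\ker\widetilde\Z^T$ is at most $2\,\Pro(X\ge\|\h\|_2/\sqrt m)$, with $\h\sim\mathcal N(0,\mathbf I_{n-1})$. This is exponentially small if $\E X<\delta^{-1/2}-\eps$. Otherwise $X\ge\delta^{-1/2}-2\eps$, except with exponentially small probability. We then rearrange $\rb$ to lie within $\eps$ of a maximizer.

(ii) At a cost of $C\eps$, we may restrict $(\mu,\alpha)$ to a finite $\eps$-net of the half-circle. Let $E$ be the closure of the set of vectors of the given type, and let $X=\min_{\ub\in E}|\mu\tb+\alpha\g-\ub|$. By \eqref{eq:gordon}, the probability that $\mu\tb+\widetilde\Z\widetilde\x\in E$ for some $\widetilde\x$ of norm $\alpha$ is at most $2\,\Pro(X\le\alpha\|\h\|_2/\sqrt m)$. Argue as in (i), according to whether $\E X$ exceeds $\alpha\delta^{-1/2}+\eps$.
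\end{proof}

\subsection{Passing to the limit}
For a random variable $X$, let $X^*$ be its quantile function, viewed as a random variable on $(0,1)$. Recall that $\E[UR]\le\E[U^*R^*]$ for square-integrable $U,R$, with equality only if $(U,R)$ has the law of $(U^*,R^*)$.

\begin{lem}\label{lem:limit}
Let $\delta>1$. Suppose that $(T_k,G_k)\to(T,G)$ in law and with second moments, and that $(\mu_k,\alpha_k)\to(\mu,\alpha)$, where $\mu_k^2+\alpha_k^2=1$ and $\alpha_k\ge0$. Suppose that $U_k,R_k$ satisfy $\|R_k\|=1$, $\E[U_k^*R_k^*]=0$, and
\[
\E[T_kR_k]\to0,\qquad \E[G_kR_k]\ge\delta^{-1/2}-o(1),\qquad\|U_k-\mu_kT_k-\alpha_kG_k\|\le\alpha\delta^{-1/2}+o(1).
\]
\begin{itemize}
\item[(i)] Then $\mu\ne0$, $\alpha>0$, and there is a solution $(\sig,\psi)$ at $\delta$ with $\sig=\alpha/|\mu|$.
\item[(ii)] Suppose also that $b_kR_k^*=\ell_k'(a_kU_k^*)$ with $a_k,b_k>0$, where $\ell_k\to\ell$ in $\Lc$ and $\delta>\delta_\ell$. Then $\mu>0$, and the solution can be taken to belong to $\ell$.
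\end{itemize}
\end{lem}
\begin{proof}
(i) Put $X_k=\mu_kT_k+\alpha_kG_k$ and $\lambda=\alpha/\sqrt\delta$. Since $\E[U_kR_k]\le0$, we have $\E[(X_k-U_k)R_k]\ge\lambda-o(1)$. As $\|X_k-U_k\|\le\lambda+o(1)$, expanding the square gives $\|X_k-U_k-\lambda R_k\|\to0$.

Along a subsequence, $(T_k,G_k,U_k,R_k)\to(T,G,U,R)$ in law. The squares of $T_k$ and $G_k$ are uniformly integrable, so
\[
U+\lambda R=\mu T+\alpha G,\qquad\E[TR]=0,\qquad\E[GR]\ge\delta^{-1/2},\qquad\|R\|\le1 .
\]
The quantile functions $U_k^*,R_k^*$ converge a.e.\ and in $L^1$. Choose $v\in(0,1)$ at which both converge, and apply Fatou's lemma to $(U_k^*-U_k^*(v))(R_k^*-R_k^*(v))\ge0$. This gives $\E[U^*R^*]\le0$. Thus
\[
0\le\alpha\,\E[GR]-\lambda\|R\|^2=\E[UR]\le\E[U^*R^*]\le0 ,
\]
and $U,R$ are comonotone.

If $\alpha=0$, then $U=\pm T$ has no atoms, so $R$ is a function of $T$. This contradicts $\E[GR]>0$. So $\alpha>0$, and the last display forces $\E[GR]=\delta^{-1/2}$ and $\|R\|=1$.

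Each of two comonotone variables is a nondecreasing $1$-Lipschitz function of their sum. Hence $\lambda R=\psi_0(\mu T+\alpha G)$ for such a function $\psi_0$. By Gaussian integration by parts,
\[
\E[T\psi_0]=0,\qquad\E\psi_0'=1/\delta,\qquad\E\psi_0^2=\alpha^2/\delta .
\]
If $\mu=0$, then $\E\psi_0(G)=0$ because $\nu>0$. Equality then holds in $\Var\,\psi_0(G)\le\E\psi_0'^2\le\E\psi_0'$. So $\psi_0$ is affine with slope $0$ or $1$, which contradicts $\E\psi_0'=1/\delta$. Hence $\mu\ne0$, and $\psi(w)=\psi_0(\mu w)/\mu$ is the required solution. If $\mu<0$, we replace $G$ by $-G$ here. Note that $U=\mu\,\eta(W_\sig)$, and that neither $U$ nor $R$ is constant.

\medskip
(ii) Pass to a subsequence along which $a_k\to a$ and $b_k\to b$ in $[0,\infty]$. The variables $U_k^*\big(\ell_k'(a_kU_k^*)-\ell_k'(0)\big)$ are nonnegative, and their means tend to $-\ell'(0)\,\E U$. Hence $\E U\ge0$. Since $\E U=\mu(\nu-\E\psi)$, it follows from \eqref{eq:mean} that $\mu>0$.

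If $a=\infty$, Fatou's lemma for the same variables gives
\[
\ell'(+\infty)\,\E U_++|\ell'(-\infty)|\,\E U_-\le0 .
\]
Here $\ell'(+\infty)\ge0$, so $U\ge0$. If $\ell\in\Lc_0$ then $U=0$, which is impossible. Otherwise $\|(\mu T+\alpha G)_-\|\le\|\lambda R\|=\alpha/\sqrt\delta$, which contradicts $\delta>\delta_f^\star$. So $a<\infty$.

If $b=\infty$ then $R=0$, which is impossible. Hence $bR=\ell'(aU)$. Since $U$ and $R$ are nonconstant, $\ell'$ is injective and $\ell'(0)\ne0$, both $a$ and $b$ are positive. By continuity, \eqref{eq:belongs} holds with parameters $a\mu$ and $\lambda/(\mu b)$.
\end{proof}

\subsection{Uniqueness}
Suppose that $(\sig_j,\psi_j,\mu_j,\gamma_j)$, $j=1,2$, belong to $\ell$ at $\delta$. Using the same $(T,G)$, put $U_j=\mu_j\eta_j(W_{\sig_j})$ and $\Psi_j=\psi_j(W_{\sig_j})=\gamma_j\ell'(U_j)$. By \eqref{eq:stein}, $\E[W_{\sig_j}\Psi_i]=\sig_i\sig_j/\delta=\|\Psi_i\|\|\Psi_j\|$. Hence
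\[
\E[U_j\,\ell'(U_i)]=\frac{\mu_j}{\gamma_i}\big(\|\Psi_i\|\|\Psi_j\|-\E[\Psi_i\Psi_j]\big)\ge0,
\]
with equality if $i=j$. Therefore $\E[(U_1-U_2)(\ell'(U_1)-\ell'(U_2))]\le0$, and strict convexity gives $U_1=U_2=:U$. The parameters are recovered from
\[
\mu=\E[TU],\qquad\mu\sig(1-1/\delta)=\E[GU],\qquad\gamma\,\|\ell'(U)\|=\sig/\sqrt\delta ,
\]
and they determine $\psi$.

\subsection{Completing the proof}
By the Borel--Cantelli lemma, the following hold almost surely. The conclusions of Lemma \ref{lem:transfer} are valid along some sequence $\eps_n\to0$, and the empirical law of $(t_i,g_i)$ converges to that of $(T,G)$ with second moments. We work on this event.

\medskip
(a) Let $\x=\xh_n/\|\xh_n\|_2$ and $\ub=\Z\x$. Optimality gives subgradients $r_i\in\partial\ell_n((\Z\xh_n)_i)$ with $\Z^T\rb=0$. We have $\rb\ne0$, since otherwise the optimal value would be $\inf\ell_n$. Normalize so that $|\rb|=1$. The vectors $\ub$ and $\rb$ are similarly ordered, and $\ub\cdot\rb=0$. Along any subsequence on which $\corr(\xh_n)$ converges, apply Lemma \ref{lem:limit}(i) to $(t_i,g_i,u_i',r_i')$, with $i$ uniform on $\{1,\dots,m\}$.

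\medskip
(b) We first check that a minimizer exists for large $n$. This is clear for $\ell\in\Lc_0$, since $\Z$ is injective. For other $\ell\in\Lc$ it can fail only if $\Z\x\ge0$ for some unit vector $\x$. If that happened infinitely often, Lemma \ref{lem:transfer}(ii) would give $\|(\mu T+\alpha G)_-\|\le\alpha/\sqrt\delta$ for some $(\mu,\alpha)\ne0$. For $\alpha>0$ this means $\delta\le\delta_f^\star$. For $\alpha=0$ it means that $T$ has one sign, so $\delta_f^\star=\infty$. Both are excluded.

Almost surely, $\Z^T\one\ne0$ and $\one$ is not in the range of $\Z$. Hence $\xh_\ell\ne0$ and $\ell'(\Z\xh_\ell)\ne0$. Apply Lemma \ref{lem:limit}(ii) with $a_n=\|\xh_\ell\|_2$ and $b_n=|\ell'(\Z\xh_\ell)|$. It shows that a solution belonging to $\ell$ exists, and that every limit point of $\corr(\xh_\ell)$ is $(1+\sig^2)^{-1/2}$ for such a solution. Uniqueness gives \eqref{eq:curve}.

\medskip
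(c) Let $(\ell_k,\delta_k)\to(\ell,\delta)$ within the stated domain, with solutions $(\sig_k,\psi_k)$. Put $(T_k,G_k)=(T,G)$ and
\[
(\mu_k,\alpha_k)=\frac{(1,\sig_k)}{\sqrt{1+\sig_k^2}},\qquad U_k=\mu_k\,\eta_k(W_{\sig_k}),\qquad R_k=\frac{\psi_k(W_{\sig_k})}{\|\psi_k(W_{\sig_k})\|}.
\]
By \eqref{eq:sys} and \eqref{eq:stein}, Lemma \ref{lem:limit}(ii) applies along any subsequence on which $(\mu_k,\alpha_k)$ converges. Uniqueness gives $\sig_k\to\sig_\ell(\delta)$. \qed

\section{Estimates for regular models}\label{app:reg}

\subsection{Proof of \eqref{eq:V} and \eqref{eq:meanreg}}
For $s>0$, differentiating the Gaussian convolution gives
\begin{equation}\label{eq:tweedie}
\E[T\mid W=w]=w-sV_s'(w),\qquad V_s''(w)=\frac1s-\frac{\Var(T\mid W=w)}{s^2}.
\end{equation}
The negative log-density of $T$ given $W=w$ has second derivative in $[1+1/s,\,L+1/s]$. By the Cram\'er--Rao and Brascamp--Lieb \cite{BL} inequalities, the conditional variance lies between the reciprocals of these numbers. Hence $1/(1+s)\le V_s''\le L/(1+Ls)$. Since $\E V_s'(W)=0$, we also get $|V_s'(w)|\le L\,\E|w-W|$. This proves \eqref{eq:V}.

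For \eqref{eq:meanreg}, let $\varphi(t)=\E\,\psi(t+\sig G)$. Then $1/\delta=\E\varphi'(T)=\Cov(V'(T),\varphi(T))$. The functions $\varphi$, $V'(t)-t$ and $Lt-V'(t)$ are nondecreasing. Therefore $\Cov(T,\psi)\le1/\delta\le L\,\Cov(T,\psi)$, and \eqref{eq:mean} finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:tail}}
By \eqref{eq:V}, $w/2-C\le-V_s'(-w)\le C(1+w)$ for $w\ge0$ and $s\le1$. Hence $P_s(w)\asymp p_s(-w)/w$ and $p_s(-w)\le Ce^{-cw^2}$ for $w\ge w_0$. By \eqref{eq:tweedie},
\[
-g_s'(w)=\big(w+sV_s'(-w)\big)\,p_s(-w).
\]
For small $s$ and $w\ge w_0$, the right side is $\asymp w\,p_s(-w)$. So $g_s$ is decreasing there, and $g_s(w)\asymp p_s(-w)$. Differentiating once more and using \eqref{eq:V}, we find that each $\Gamma\in\{g_s,P_s\}$ satisfies $|\Gamma'|\le Cw\,\Gamma$ and $|\Gamma''|\le Cw^2\,\Gamma$ on $[w_0,\infty)$. Both functions solve $\partial_s\Gamma=\frac12\Gamma''$, which gives the bound on $\partial_s\log\Gamma$. Finally, $g_s\to g_0>0$ uniformly on $[0,w_0]$ as $s\to0$, so $g_s$ is positive on this interval too. \qed

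\end{document}
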